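# Sharp rates for identifying the multifractional function of a Gaussian process

Claude

*Autonomous unpublished manuscript*

## Abstract

A multifractional Gaussian process is observed along one path with mesh $1/N$. Its multifractional function $\alpha\le\alpha_+<1$ and its log-amplitude are unknown and Lipschitz. Its modulation has a rest of order $|\lambda|^{-\eta}$, Lipschitz in time and measurable in the frequency $\lambda$. We prove that the minimax mean square error for $\alpha(t)$, $0<t<1$, has the exact order $(N\log N)^{-2/3}+N^{-2\eta}+N^{-4(1-\alpha_+)}$. The first two terms are needed even if the rest is smooth in frequency. We also find the exact order for all Hölder exponents larger than one. In the Lipschitz case with $\eta>1/3$ and $\alpha_+<5/6$, the minimax uniform risk on an interior interval is equivalent to $(L/I_*)^{1/3}N^{-1/3}$. Here $L$ is the Lipschitz constant of the log-amplitude and $I_*$ is a least Fisher information.

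Key words: Gaussian processes, multifractional function, minimax rate, exact constant.

AMS classification: 60G15, 60G22, 62G05, 62M09.

## 1 Introduction

A multifractional Gaussian process looks, near each time $t$, like a fractional Brownian motion with index $\alpha(t)$ and amplitude $a_\infty(t)$. Benassi, Cohen and Istas (1998) estimate $\alpha(t)$ by a ratio of localized quadratic variations. They assume that $\alpha$ and $a_\infty$ are $C^1$ and that the modulation has a rest of order $|\lambda|^{-\eta}$. Their theorem gives strong consistency at a fixed time, and states a mean square error $O(N^{-2/3}\log^2N)$ if $\eta\ge1/3$ and $O(N^{-2\eta})$ otherwise.

The problem was studied further by Coeurjolly (2005) and by Bardet and Surgailis (2013). For smoothness one, the latter obtain pointwise rates arbitrarily close to $N^{-1/3}$ and, at best, the uniform rate $N^{-2/7}$ in probability. They also exhibit a bias term of order $N^{2\alpha-2}$. For multifractional Brownian motion with a constant scale factor and smoothness $s$, Shen and Hsing (2020) obtain the optimal rate $(N\log^2N)^{-s/(2s+1)}$. When the scale is an unknown function, the best rate known to us is $N^{-s/(2s+1)}$. Mies and Wilkens (2025) reach it for the Itô variant of the model by smoothing log-ratios, and attribute the logarithmic gain of Shen and Hsing to the constancy of the scale.

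We show that a gain remains when the amplitude varies, provided it is at least as smooth as $\alpha$, and we determine its size. Under the assumptions of Benassi, Cohen and Istas, with $\eta>1/3$ and $\alpha<5/6$, the mean square error becomes $O((N\log N)^{-2/3})$, which is optimal. The uniform error on an interior interval is then of order $N^{-1/3}$, without any logarithm, and we compute the exact minimax constant. We also show that the term $N^{-2\eta}$ cannot be improved, and that the bound stated in 1998 can fail when $\alpha>5/6$.

The idea is that the local size of the increments measures $\log a_\infty-\alpha\log N$. This quantity reveals the bias made in smoothing $\alpha$, up to the bias made in smoothing $\log a_\infty$ divided by $\log N$. The coupling between scale and index is well known in the parametric model (Brouste and Fukasawa (2018)), and it underlies the gain of Shen and Hsing. The triangular kernel and the prior with independent signs used for the exact constant come from Korostelev (1993).

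Section 2 describes the model and freezes it on short blocks. Section 3 contains the estimator, the two theorems and the proofs of the upper bounds. The lower bounds are proved in Section 4.

## 2 Multifractional Gaussian processes and local freezing

Let $W$ be the isonormal process with $\mathbb EW(f)W(g)=\operatorname{Re}\int_{\mathbb R} f\bar g$. We call $f$ the kernel of $W(f)$. For $s\ge1$, let $\mathcal H(s,K)$ be the set of functions on $[0,1]$ whose derivative of order $j=\lceil s\rceil-1$ satisfies $|g^{(j)}(t)-g^{(j)}(t')|\le K|t-t'|^{s-j}$. Fix $s,r\ge1$, $\eta>0$, $0<\alpha_-<\alpha_+<1$ and $K,L>0$.

**Definition 1** *The class $\mathcal F$ consists of the processes $X(t)=W(f(t,\cdot))$, $t\in[0,1]$, where*
$$f(t,\lambda)=\frac{(e^{it\lambda}-1)\,a(t,\lambda)}{|\lambda|^{1/2+\alpha(t)}},\qquad a(t,\lambda)=e^{b(t)}+R(t,\lambda),$$
*and the following assumptions hold.*

**A 1** *$\alpha\in\mathcal H(s,K)$ and $\alpha_-\le\alpha\le\alpha_+$.*

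**A 2** *$b\in\mathcal H(r,L)$ and $|b|\le K$. The rest $R$ is real and measurable, with*
$$|R(t,\lambda)|\le K(1+|\lambda|)^{-\eta},\qquad |R(t,\lambda)-R(t',\lambda)|\le K|t-t'|.$$

Thus $b=\log a_\infty$. Up to its sign, every process of Benassi, Cohen and Istas (1998) belongs to such a class with $s=r=1$. Let $\mathcal F^\circ\subset\mathcal F$ be the subclass where $\alpha,b$ are $C^\infty$, $R$ is $C^{1,2}$, and
$$|\partial_t^i\partial_\lambda^jR|\le K(1+|\lambda|)^{-\eta-j},\qquad i\le1,\ j\le2.$$
Its members satisfy the 1998 assumptions. We take $K$ larger than a constant depending on $\eta,\alpha_\pm$; this is used only in Section 4.3.

We observe $X(p/N)$ for $0\le p\le N$, with $N$ large. We fix a nondegenerate compact interval $T\subset(0,1)$ and an integer $J\ge2$. Constants $C,c$ are uniform over $\mathcal F$. Since $\mathcal F$ grows as $\eta$ decreases and all rates below are slower than $N^{-1/2}$, we assume $\eta\le1/2$ in Proposition 1 and in the proofs of the upper bounds.

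Write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^\pi g$ and
$$G_\alpha(\omega)=2\pi\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2\alpha},\qquad g_\alpha=(2-2\cos\omega)^2G_\alpha,\qquad \gamma_j(\alpha)=\langle g_\alpha\cos j\omega\rangle .$$
Then $\gamma_j(\alpha)=\int_{\mathbb R}(2-2\cos u)^2\cos(ju)|u|^{-1-2\alpha}du$. This is a multiple of the fourth central difference of $|j|^{2\alpha}$, and the change of variable $u\to2u$ applies to it. Hence
$$|\gamma_j(\alpha)|\le C(1+|j|)^{-2},\qquad 6\gamma_0+8\gamma_1+2\gamma_2=4^\alpha\gamma_0. \tag{1}$$

Put
$$Y_p=X(\tfrac{p+1}N)-2X(\tfrac pN)+X(\tfrac{p-1}N),\qquad\theta(t)=b(t)-\alpha(t)\log N.$$
Let $m=\lfloor\sqrt N\rfloor$, $t_k=km/N$ and $\mathcal B_k=\{km,\dots,(k+1)m-1\}$. We only use indices $k$ with $t_k$ in a fixed compact neighborhood of $T$ in $(0,1)$. The values of $\alpha,b,\theta$ at $t_k$ are denoted by $\alpha_k,b_k,\theta_k$.

**Proposition 1** *For $km\le p<(k+1)m+J$ one has $Y_p=e^{\theta_k}(\xi_{k,p}+\zeta_{k,p})$, where all variables are centered and jointly Gaussian, and*
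$$\mathbb E\xi_{k,p}\xi_{l,q}=\gamma_{p-q}\big(\tfrac{\alpha_k+\alpha_l}2\big),$$
$$\mathbb E\zeta_{k,p}^2\le C\big(N^{-2\eta}+N^{-1/2}+N^{2\alpha_k-2}\big),\qquad |\mathbb E\xi_{k,p}\zeta_{k,q}|\le C\big(N^{-\eta}+N^{-1/2}\log N\big).$$
*If $R\equiv0$ and $\min(s,r)\ge5/4$, the term $N^{2\alpha_k-2}$ can be omitted.*

*Proof of Proposition 1*

Let $F_p=a(p/N,\lambda)|\lambda|^{-1/2-\alpha(p/N)}$, $e_p=e^{ip\lambda/N}$ and $\mu=2\cos(\lambda/N)-2$. The kernel of $Y_p$ is $\mu e_pF_p+\sum_\pm(e_{p\pm1}-1)(F_{p\pm1}-F_p)$. Give $\xi_{k,p}$ the kernel $N^{\alpha_k}\mu e_p|\lambda|^{-1/2-\alpha_k}$. The first formula follows by setting $\lambda=Nu$.

The kernel of $\zeta_{k,p}$ is $z'+z''$, where
$$z'=e^{-\theta_k}\mu e_p\big(F_p-e^{b_k}|\lambda|^{-1/2-\alpha_k}\big),\qquad z''=e^{-\theta_k}\sum_\pm(e_{p\pm1}-1)(F_{p\pm1}-F_p).$$
Put $l=1+|\log|\lambda||$ and $\Lambda=|\lambda|^{-1/2-\alpha_k}\max(|\lambda|,|\lambda|^{-1})^{C/\sqrt N}$. Since $\alpha$ and $b$ are uniformly Lipschitz, A 2 gives
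$$|z'|\le CN^{\alpha_k}\min(1,\lambda^2/N^2)\big((1+|\lambda|)^{-\eta}+N^{-1/2}l\big)\Lambda,\qquad |z''|\le CN^{\alpha_k-1}\min(1,|\lambda|)\,l\Lambda .$$
Therefore $\|z'\|_{L^2}\le C(N^{-\eta}+N^{-1/2}\log N)$ and $\|z''\|_{L^2}\le CN^{\alpha_k-1}$. The contribution of $z'$ to the cross moment is bounded by the Cauchy–Schwarz inequality. That of $z''$ is at most
$$CN^{2\alpha_k-1}\int\min(1,\lambda^2/N^2)\min(1,|\lambda|)\,l\,\Lambda^2\,d\lambda\le CN^{-1}\log N.$$

For the last assertion, write
$$e^{\theta_k}z''=(e_p-1)(F_{p+1}-2F_p+F_{p-1})+\sum_\pm(e_{p\pm1}-e_p)(F_{p\pm1}-F_p).$$
The second difference of $F$ is now $O(N^{-5/4}l^2\Lambda)$, so $\|z''\|_{L^2}\le C(N^{\alpha_k-5/4}+N^{-1}\log N)\le CN^{-1/4}$. $\square$

## 3 Identification result

We first estimate $\alpha$ and $\theta$ on each block. Write $\gamma=(\gamma_0,\dots,\gamma_J)$. By (1), $\gamma(\alpha)$ and $\gamma'(\alpha)$ are linearly independent. Let $d(\alpha)\in\mathbb R^{J+1}$ minimize the positive definite form
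$$V_\alpha(d)=2\Big\langle\Big(\sum_{j=0}^Jd_j\cos j\omega\Big)^2g_\alpha^2\Big\rangle\quad\text{subject to}\quad d\cdot\gamma(\alpha)=0,\quad d\cdot\gamma'(\alpha)=1,$$
and let $v_J(\alpha)$ be the minimum. Both are smooth in $\alpha$.

Define $c_k=(c_{k,0},\dots,c_{k,J})$ by $c_{k,j}=m^{-1}\sum_{p\in\mathcal B_k}Y_pY_{p+j}$, and put
$$\bar\alpha_k=\frac12\log_2\frac{6c_{k,0}+8c_{k,1}+2c_{k,2}}{c_{k,0}},$$
$$\tilde\alpha_k=\bar\alpha_k+\frac{\gamma_0(\bar\alpha_k)}{c_{k,0}}\,d(\bar\alpha_k)\cdot c_k,\qquad\tilde\theta_k=\frac12\log\frac{c_{k,0}}{\gamma_0(\bar\alpha_k)}.$$
We set $\tilde\alpha_k=\tilde\theta_k=0$ unless $\bar\alpha_k$ is defined and lies in $(0,1)$. Here $\bar\alpha_k$ is the change-of-frequency estimator of Istas and Lang (1997), and $\tilde\alpha_k$ is a one-step correction of it.

Let $\Phi$ be a Lipschitz function supported in $[-1,1]$, with $\int\Phi=1$ and $\int y^j\Phi(y)dy=0$ for $1\le j<\max(s,r)$. If $s=r=1$, take $\Phi(y)=(1-|y|)_+$. Let the weights $w_k^h(t)$ be proportional to $\Phi((t_k-t)/h)$ and sum to one. The estimator $\hat\alpha_N(t)$ is the projection on $[0,1]$ of
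$$\sum_kw_k^h(t)\tilde\alpha_k+\frac1{\log N}\sum_k\big(w_k^h(t)-w_k^{h'}(t)\big)\tilde\theta_k. \tag{2}$$
The bandwidths, and the resulting rate $\rho_N$, are as follows.

| | $h$ | $h'$ | $\rho_N$ |
|---|---|---|---|
| $r<s$ | $N^{-1/(2s+1)}$ | $h$ | $N^{-s/(2s+1)}$ |
| $r=s$ | $(N^{-1}\log^2N)^{1/(2r+1)}$ | $(N\log^2N)^{-1/(2s+1)}$ | $N^{-s/(2s+1)}(\log N)^{-1/(2s+1)}$ |
| $r>s$ | $(N^{-1}\log^2N)^{1/(2r+1)}$ | $(N\log^2N)^{-1/(2s+1)}$ | $(N\log^2N)^{-s/(2s+1)}$ |

Infima below run over all estimators based on the sample.

**Theorem 1** *Let $t\in T$.*

*(i) For every $X\in\mathcal F$,*
$$\mathbb E(\hat\alpha_N(t)-\alpha(t))^2\le C\big(\rho_N^2+N^{-2\eta}+N^{-4(1-\alpha(t))}\big).$$

*(ii) Conversely,*
$$\inf_{\hat\alpha}\sup_{\mathcal F}\mathbb E(\hat\alpha-\alpha(t))^2\ge c\big(\rho_N^2+N^{-2\eta}+N^{-4(1-\alpha_+)}\big),$$
$$\inf_{\hat\alpha}\sup_{\mathcal F^\circ}\mathbb E(\hat\alpha-\alpha(t))^2\ge c\big(\rho_N^2+N^{-2\eta}\big).$$

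*(iii) On the subclass $R\equiv0$, the minimax mean square error has order $\rho_N^2$ as soon as $\min(s,r)\ge5/4$.*

For $s=r=1$ one has $\rho_N^2=(N\log N)^{-2/3}$. To state the uniform result, put
$$I(\alpha)=\tfrac12\Big(\big\langle(\partial_\alpha\log G_\alpha)^2\big\rangle-\big\langle\partial_\alpha\log G_\alpha\big\rangle^2\Big),\qquad I_*=\min_{[\alpha_-,\alpha_+]}I .$$
The continuous positive function $I$ is the Fisher information per observation for the index of a fractional Brownian motion of unknown scale. Let $\hat\alpha_N^*$ be the estimator (2), projected on $[0,1]$, with
$$h=(L^2I_*)^{-1/3}N^{-1/3}\log N,\qquad h'=(N\log^2N)^{-1/3}.$$
It is computed on a grid of $T$ with mesh of order $N^{-1/3}/\log N$ and extended to $T$ by taking the nearest grid point.

**Theorem 2** *Let $s=r=1$.*

*(i) For every $X\in\mathcal F$, with probability at least $1-CN^{-2}$,*
$$\sup_T|\hat\alpha_N^*-\alpha|\le C\big(N^{-1/3}+N^{-\eta}+N^{-2(1-\alpha_+)}\log N\big).$$
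*This bound therefore holds almost surely for all large $N$.*

*(ii) If $\eta>1/3$ and $\alpha_+<5/6$, then*
$$\lim_{N\to\infty}N^{1/3}\inf_{\hat\alpha}\sup_{\mathcal F}\mathbb E\sup_T|\hat\alpha-\alpha|=\Big(\frac L{I_*}\Big)^{1/3}.$$
*The limit is the same for $\mathcal F^\circ$ and for the subclass $R\equiv0$. For each $\varepsilon>0$, $\hat\alpha_N^*$ attains it up to the factor $1+\varepsilon$ when $J$ is large enough.*

The constant involves the Lipschitz constant of the nuisance function $b$, and not that of $\alpha$.

**Remark 1** The estimator $\hat\alpha_N$ depends on $s,r$ but not on $\eta,K,L,\alpha_\pm$. We do not prove the lower bound $N^{-4(1-\alpha_+)}$ on $\mathcal F^\circ$. On that class the exact order is thus established only when this term does not dominate the other two. Nor do we claim that the logarithm in Theorem 2(i) is necessary. Proposition 2 shows that a term of this kind is missing from the 1998 theorem even when $R\equiv0$.

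We turn to the proofs. Write $e^{-2\theta_k}c_k=\gamma(\alpha_k)+S_k+E_k$, where
$$S_{k,j}=\frac1m\sum_{p\in\mathcal B_k}\xi_{k,p}\xi_{k,p+j}-\gamma_j(\alpha_k).$$
By (1) and Proposition 1, the covariance matrix of the whole family $(\xi_{k,p})$ has bounded absolute row sums, hence bounded operator norm.

**Lemma 1** *For $q\ge2$, the $L^q$ norms satisfy $\|S_k\|_q\le Cq\,m^{-1/2}$ and*
$$\|E_k\|_q\le C\Big(N^{-\eta}+N^{-1/2}\log N+q\big(N^{-2\eta}+N^{-1/2}+N^{2\alpha_k-2}\big)\Big).$$

*Proof of Lemma 1*

For centered jointly Gaussian vectors $\xi,\zeta$ one has $\sum_p(\mathbb E\xi_p\zeta_q)^2\le\|\operatorname{Cov}\xi\|_{op}\mathbb E\zeta_q^2$. Wick's formula then gives
$$\operatorname{var}\Big(\sum_p\xi_p\zeta_p\Big)\le2\|\operatorname{Cov}\xi\|_{op}\sum_p\mathbb E\zeta_p^2. \tag{3}$$
By hypercontractivity, a centered Gaussian quadratic form has $L^q$ norm at most $q$ times its standard deviation. This proves the bound on $S_k$.

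Let $v=\max_p\mathbb E\zeta_{k,p}^2$. Each coordinate of $E_k$ is the sum of two averages of products $\xi\zeta$ and one average of products $\zeta\zeta$. The means of the first two are bounded in Proposition 1. By (3), their centered parts have $L^q$ norm at most $Cq\sqrt{v/m}\le Cq(v+1/m)$. The last average has $L^q$ norm at most $Cqv$. $\square$

**Lemma 2** *Let $Z=\sum_kw_k^h(t)\,d_k\cdot S_k$, where the $d_k$ are bounded deterministic vectors and $h$ is any of the above bandwidths. Then*
$$\operatorname{var}Z=\frac1m\sum_kw_k^h(t)^2\big(V_{\alpha_k}(d_k)+O(1/m)\big)\le\frac C{Nh},$$
$$\mathbb P\Big(|Z|>\sqrt{2x\operatorname{var}Z}+\frac{Cx}{Nh}\Big)\le2e^{-x},\qquad x>0.$$

*Proof of Lemma 2*

With $\gamma$ evaluated at $(\alpha_k+\alpha_l)/2$,
$$\operatorname{cov}(S_{k,i},S_{l,j})=m^{-2}\sum_{p\in\mathcal B_k,\,q\in\mathcal B_l}\big(\gamma_{p-q}\gamma_{p-q+i-j}+\gamma_{p-q-j}\gamma_{p-q+i}\big).$$
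The summand is $O((1+|p-q|)^{-4})$, so the absolute covariances with $l\ne k$ sum to $O(m^{-2})$. For $l=k$, Parseval's identity gives $2m^{-1}\langle g_{\alpha_k}^2\cos i\omega\cos j\omega\rangle+O(m^{-2})$. The variance formula follows, and the bound holds because $O(Nh/m)$ weights are nonzero, each being $O(m/(Nh))$.

The matrix of the quadratic form $Z$ in the variables $\xi_{k,p}$ is banded, with entries $O(1/(Nh))$. Hence $Z=\sum_i\mu_i(z_i^2-1)$, with independent standard normal $z_i$ and $\mu_*=\max|\mu_i|\le C/(Nh)$. For $2|y|\mu_*<1$ we have $\log\mathbb Ee^{yZ}\le y^2\sum\mu_i^2/(1-2|y|\mu_*)$. Chernoff's bound concludes, as in Laurent and Massart (2000). $\square$

**Lemma 3** *As $J\to\infty$, $v_J\to1/I$ uniformly on $[\alpha_-,\alpha_+]$.*

*Proof of Lemma 3*

Put $y=g_\alpha\sum_jd_j\cos j\omega$. We are minimizing $2\langle y^2\rangle$ subject to $\langle y\rangle=0$ and $\langle y\,\partial_\alpha\log G_\alpha\rangle=1$. Over all even $y\in L^2$ the minimum is $1/I(\alpha)$. Since $g_\alpha$ is bounded and positive almost everywhere, the functions $y$ obtained as $J$ varies form a dense subspace of the even functions. They are therefore dense in the affine space defined by the two constraints. Thus $v_J\downarrow1/I$, and Dini's theorem applies. $\square$

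*Proof of the upper bounds in Theorems 1 and 2*

The map $c_k\mapsto(\tilde\alpha_k,\tilde\theta_k)$ is smooth near the compact curve $\gamma([\alpha_-,\alpha_+])$, and it sends $\gamma(\alpha)$ to $(\alpha,0)$. Multiplying $c_k$ by $e^{2\theta}$ adds $(0,\theta)$ to the result. Differentiating $d\cdot\gamma=0$ gives $d'\cdot\gamma=-1$, so the gradient of the first component at $\gamma(\alpha)$ is $d(\alpha)$.

Let $\Omega_N$ be the event that all $|S_k|$ and $|E_k|$ are below a small fixed constant. Lemma 1, with a large fixed $q$, gives $\mathbb P(\Omega_N^c)\le CN^{-3}$. The error of our estimators is at most one, so $\Omega_N^c$ is negligible. On $\Omega_N$, for some bounded vectors $d^*(\alpha_k)$,
$$\tilde\alpha_k-\alpha_k=d(\alpha_k)\cdot S_k+O(|E_k|+|S_k|^2),\qquad \tilde\theta_k-\theta_k=d^*(\alpha_k)\cdot S_k+O(|E_k|+|S_k|^2).$$
Since $\theta=b-\alpha\log N$, the difference between (2) and $\alpha(t)$ equals
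$$\mathrm{Bias}+Z+\frac{Z'}{\log N}+O\Big(\sum_k(|w_k^h|+|w_k^{h'}|)(|E_k|+|S_k|^2)\Big), \tag{4}$$
where
$$\mathrm{Bias}=\sum_kw_k^{h'}\alpha_k-\alpha(t)+\frac1{\log N}\sum_k(w_k^h-w_k^{h'})b_k,$$
$$Z=\sum_kw_k^h\,d(\alpha_k)\cdot S_k,\qquad Z'=\sum_k(w_k^h-w_k^{h'})\,d^*(\alpha_k)\cdot S_k .$$
Projecting on $[0,1]$ can only reduce the error.

*Pointwise risk.* Taylor's formula and comparison of the Riemann sums with their integrals give
$$\Big|\sum_k w_k^{h'}\alpha_k-\alpha(t)\Big|\le C(h'^s+N^{-1/2}).$$
The same holds for $b$, with exponent $r$ and either bandwidth. On the windows, $N^{\alpha_k}\le CN^{\alpha(t)}$. By Lemma 1, the last term of (4) has $L^2$ norm at most $C(N^{-\eta}+N^{-1/2}\log N+N^{2\alpha(t)-2})$.

If $r<s$, then $h=h'$, so $Z'$ and the term in $b$ vanish. The rest of (4) is $O(h^s+(Nh)^{-1/2})=O(\rho_N)$ in $L^2$. If $r\ge s$, Lemma 2 bounds the first three terms of (4) in $L^2$ by
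$$C\Big(h'^s+\frac{h^r}{\log N}+\frac1{\sqrt{Nh}}+\frac1{\sqrt{Nh'}\,\log N}\Big)\le C\rho_N.$$
This proves Theorem 1(i). The upper bound in (iii) follows from the last assertion of Proposition 1.

*Uniform risk.* Restricting to the grid costs $o(N^{-1/3})$, and the grid has $N^{1/3+o(1)}$ points. Apply Lemma 1 with $q=4\log N$ and Lemma 2 with $x=4\log N$. Outside an event of probability $CN^{-2}$, at all grid points:

- the last term of (4) is $O(N^{-\eta}+N^{-1/2}\log^2N+N^{2\alpha_+-2}\log N)$;
- $Z'/\log N=O(N^{-1/3}(\log N)^{-1/6})$;
- $Z=O(N^{-1/3})$.

For the triangular kernel, $\sum w_k^h|t_k-t|\sim h/3$ and $\sum(w_k^h)^2\sim2m/(3Nh)$. Hence
$$|\mathrm{Bias}|\le(1+o(1))\frac{Lh}{3\log N}+Ch'=\Big(\frac13+o(1)\Big)\Big(\frac L{I_*}\Big)^{1/3}N^{-1/3}.$$
This proves Theorem 2(i), the almost sure statement following from the Borel–Cantelli lemma.

Now let $\eta>1/3$ and $\alpha_+<5/6$, so that the last term of (4) is $o(N^{-1/3})$. By Lemma 3, choose $J$ with $v_J\le(1+\varepsilon)/I_*$. Then $\operatorname{var}Z\le(1+\varepsilon+o(1))\,2/(3I_*Nh)$. Apply Lemma 2 with $x=(1/3+\varepsilon)\log N$. With probability tending to one uniformly over $\mathcal F$, the maximum of $|Z|$ on the grid is at most
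$$\Big(\tfrac23\sqrt{(1+\varepsilon)(1+3\varepsilon)}+o(1)\Big)(L/I_*)^{1/3}N^{-1/3}.$$
By (i), the exceptional event contributes $o(N^{-1/3})$ to the expectation. Adding the bias gives the upper bound in Theorem 2(ii). $\square$

**Proposition 2** *Let $\alpha\equiv\alpha_0\in(5/6,1)$ and $R\equiv0$. There is a positive $C^1$ amplitude such that, for each $t\in(0,1)$, the estimator of Benassi, Cohen and Istas with window $N^{-1/3}$ has mean square error at least $cN^{-4(1-\alpha_0)}(\log N)^{-4}$ along a sequence of integers $N$. In particular, this error is not $O(N^{-2/3}\log^2N)$.*

*Proof of Proposition 2*

That estimator is $\frac12(1+\log_2(\mathbf V_{N/2}/\mathbf V_N))$. Here $\mathbf V_{N'}$ is the sum of the squared second differences of mesh $1/N'$ at the points within $N^{-1/3}$ of $t$. Take $N_k=2^{k^2}$ and
$$a(t)=1+\tfrac14\sum_{k\ge2}k^{-2}N_k^{-1}\cos(\pi N_kt).$$
Then $X=aB$, with $B$ a fractional Brownian motion.

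Let $N=N_k$. The terms of index larger than $k$ are constant on the sampling grid. So $\Delta^2a_p=(-1)^{p+1}k^{-2}N^{-1}(1+o(1))$ at mesh $1/N$, while $\Delta^2a_p=o(k^{-2}N^{-1})$ at mesh $2/N$. For $N'\in\{N,N/2\}$ and $\xi_p=N'^{\alpha_0}\Delta^2B_p$, we have on the window
$$N'^{\alpha_0}\Delta^2X_p=a(t)\xi_p+\zeta_p+O_{L^2}(N^{-1/3}),\qquad\zeta_p=N'^{\alpha_0}B(p/N')\Delta^2a_p .$$

Put $\vartheta=k^{-4}N^{2\alpha_0-2}$, so that $N^{-1/3}=o(\vartheta)$. The covariance of $B$ gives $\mathbb E\xi_p\zeta_p=O(1/N)$. By (3), the average of $\xi_p\zeta_p$ over the window is then $o_P(\vartheta)$. The average of $N'^{2\alpha_0}(\Delta^2X_p)^2$ is therefore
$$a(t)^2\gamma_0(\alpha_0)+\vartheta\big(B(t)^2\mathbf 1_{N'=N}+o_P(1)\big).$$
The two numbers of terms have ratio $1/2+O(N^{-2/3})$. Hence the estimation error is $-\vartheta(c'B(t)^2+o_P(1))$ with $c'>0$. Since $k^2=\log_2N$, the claim follows. $\square$

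## 4 Optimality

### 4.1 Reduction to independent blocks

Fix $\alpha_0\in(\alpha_-,\alpha_+)$, $\beta\in(0,1/3]$, and a smooth function $0\le\varphi\le1$ supported in $(-1,1)$. Let
$$n=N^{1-\beta+o(1)}\in\mathbb N,\qquad\delta=N^{-(1-\beta)/2+o(1)},\qquad|\kappa|\le\log N.$$
Choose integers $p_1,\dots,p_M$ such that the blocks $\mathcal I_j=[p_j-2n,p_j+2n]$ are disjoint subsets of $[1,N]$. For $\sigma\in\{-1,0,1\}^M$, let $P_\sigma$ be the law of the sample when $R\equiv0$ and
$$\alpha=\alpha_0+x,\qquad b=(\log N+\kappa)x,\qquad x(t)=\delta\sum_j\sigma_j\varphi\Big(\frac{Nt-p_j}n\Big). \tag{5}$$
Since $M\le N/n$ and $\alpha_0<1$, there is $c>0$ such that
$$M\delta^2+Mn\delta^4+\delta^2(N/n)^{2\alpha_0}\le N^{-c}. \tag{6}$$

Let $Q=\kappa+\frac12\partial_\alpha\log G_\alpha|_{\alpha=\alpha_0}$, with Fourier coefficients $q_j$. The function $Q(\omega)+\log|\omega|$ is $C^1$ on $[-\pi,\pi]$, so $|q_j|\le C/|j|$ for $j\ne0$. The matrix
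$$A_{pp'}=\delta\big(\varphi(p/n)+\varphi(p'/n)\big)q_{p-p'},\qquad|p|,|p'|\le2n,$$
therefore satisfies
$$\|A\|_{op}\le C\delta\log N,\qquad\|A\|_{HS}^2\le(4+o(1))\,n\delta^2\langle Q^2\rangle\int\varphi^2. \tag{7}$$
Let $\nu_\sigma$ be the centered Gaussian law on $\mathbb R^{\mathbb Z}$ with covariance $\mathrm{Id}+\bigoplus_j\sigma_jA$, the $j$-th summand acting on $\mathcal I_j$.

We use two consequences of Pinsker's inequality. If $\|H\|_{op}\le1/2$, the total variation distance from $\mathcal N(0,\mathrm{Id}+H)$ to $\mathcal N(0,\mathrm{Id}+H')$ is at most $C\|H-H'\|_{HS}$. Its distance to $\mathcal N(y,\mathrm{Id}+H)$ is at most $C\|y\|$. Both bounds pass from finite-dimensional marginals to $\mathbb R^{\mathbb Z}$.

**Proposition 3** *There are Markov kernels $\Pi_\sigma$ such that, for each fixed $k$, $\|P_{\sigma'}-\nu_{\sigma'}\Pi_\sigma\|_{TV}\to0$ uniformly over the pairs $\sigma,\sigma'$ that differ in at most $k$ coordinates.*

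*Proof of Proposition 3*

In this proof, $\lesssim$ denotes an inequality up to a factor $N^{o(1)}$. Put $x_p=x(p/N)$, extended by zero to $\mathbb Z$, and $\ell(u)=\kappa-\log|u|$.

*Step 1: splitting the noise.* After the change of variable $\lambda=Nu$, the kernel of $N^{\alpha_0}X(p/N)$ is $(e^{ipu}-1)|u|^{-1/2-\alpha_0}e^{x_p\ell(u)}$. Write $|u|^{-1-2\alpha_0}=\psi^2+v^2$, where $\psi(u)=\max(|u|,1/n)^{-1/2-\alpha_0}$. Since $x_0=0$, the rescaled sample has the law of $(U_p-U_0+V_p)_p$. Here $U$ and $V=V^\sigma$ are built from independent noises, with kernels
$$\psi\,\big[e^{ipu}e^{x_p\ell}-(e^{x_p\ell}-1)\big]\qquad\text{and}\qquad v\,(e^{ipu}-1)e^{x_p\ell}.$$

*Step 2: a multiplier estimate.* Let $G(\omega)=2\pi\sum_k\psi(\omega+2\pi k)^2$ and $|u|_*=\max(\operatorname{dist}(u,2\pi\mathbb Z),1/n)$. Then $G\asymp|\cdot|_*^{-1-2\alpha_0}$ and $|G'|\le CG/|\cdot|_*$ almost everywhere. Let $S$ be the Fourier multiplier $G^{-1/2}$ on sequences. The functions $G^{\pm1/2}$ are Lipschitz, so $S$ and $S^{-1}$ are convolutions with summable sequences.

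Let $z=|\omega|/|u|_*$. Considering separately $z\le1/2$ and $z>1/2$, we get
$$|G(u+\omega)^{-1/2}-G(u)^{-1/2}|\le CG(u)^{-1/2}(z+z^2).$$
Moreover $z+z^2\le(n|\omega|+n^2\omega^2)/(n|u|_*)$. For a finitely supported sequence $y$, put $[y]=\|y\|+n\|\Delta y\|+n^2\|\Delta^2y\|$, with $\ell^2$ norms. Parseval's identity gives
$$\big\|S(e^{i\cdot u}y)-G(u)^{-1/2}e^{i\cdot u}y\big\|\le\frac{C[y]}{n|u|_*\sqrt{G(u)}},\qquad\|S(e^{i\cdot u}y)\|\le\frac{C[y]}{\sqrt{G(u)}}. \tag{8}$$

*Step 3: whitening $U$.* The kernel of $(SU)_p$ is $e^{ipu}\psi G^{-1/2}(1+x_p\ell)$ plus the three errors
$$\psi\ell\,\big(S(e^{i\cdot u}x)-G^{-1/2}e^{i\cdot u}x\big),\qquad\psi\,S\big(e^{i\cdot u}(e^{x\ell}-1-x\ell)\big),\qquad-\psi\,S(e^{x\ell}-1).$$
Since $\varphi$ is smooth,
$$[x]^2\le CMn\delta^2,\quad[e^{x\ell}-1-x\ell]^2\le CMn\delta^4\ell^4e^{4\delta|\ell|},\quad[e^{x\ell}-1]^2\le CMn\delta^2\ell^2e^{4\delta|\ell|}.$$
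We have $\psi^2/G\le1$ on $[-\pi,\pi]$ and $G\ge c$ everywhere. By (8), the squared norms of the errors in $\ell^2(\mathbb Z)\otimes L^2(du)$ are respectively
$$\lesssim Mn\delta^2\int\frac{\psi^2\ell^2}{Gn^2|u|_*^2}\,du\lesssim M\delta^2,\qquad\lesssim Mn\delta^4,\qquad\lesssim\frac{Mn\delta^2n^{2\alpha_0}}{G(0)}\lesssim M\delta^2.$$
They tend to zero by (6).

Let $D$ be multiplication by $(x_p)$. For $i=1,2$, let $\mathbf Q_i$ be the Fourier multiplier with symbol
$$Q_i(\omega)=\frac{2\pi}{G(\omega)}\sum_k(\psi^2\ell^i)(\omega+2\pi k).$$
The main kernel has covariance $\mathrm{Id}+D\mathbf Q_1+\mathbf Q_1D+D\mathbf Q_2D$. We have $|Q_i(\omega)|\le C(\log N+|\log|\omega||)^i$ on $[-\pi,\pi]$, and $Q_1=Q$ on $1/n\le|\omega|\le\pi$. We modify this covariance three times.

- Deleting $D\mathbf Q_2D$ costs at most $\delta^2\|x\|^2\langle Q_2^2\rangle\lesssim Mn\delta^4$ in squared Hilbert–Schmidt norm.
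- Replacing $Q_1$ by $Q$ costs at most $4\|x\|^2\langle(Q_1-Q)^2\rangle\lesssim M\delta^2$.
- Deleting the entries outside the squares $\mathcal I_j\times\mathcal I_j$ costs at most $4\|x\|^2\sum_{|j|>n}q_j^2\lesssim M\delta^2$.

What remains is the covariance of $\nu_\sigma$. In particular, the covariance of the main kernel is bounded in operator norm. Adding the three errors thus changes it by $o(1)$ in Hilbert–Schmidt norm. So the law of $SU$ is within $o(1)$ of $\nu_\sigma$ in total variation, uniformly in $\sigma$.

*Step 4: the low frequencies.* Suppose $\sigma,\sigma'$ differ in at most $k$ coordinates, and build $V^\sigma,V^{\sigma'}$ from the same noise. Their difference has kernel $v(u)y_p(u)$, with $y_p=(e^{ipu}-1)(e^{x'_p\ell}-e^{x_p\ell})$. The function $v$ vanishes for $|u|>1/n$. The sequence $y$ is supported in at most $k$ blocks contained in $[1,N]$. Hence, on the support of $v$,
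$$[y]^2\le Cn\delta^2\ell^2e^{4\delta|\ell|}\min(1,N|u|)^2.$$
Applying (8) at frequency $0$,
$$\mathbb E\|S(V^{\sigma'}-V^\sigma)\|^2\le C\delta^2n^{-2\alpha_0}\int\ell^2e^{4\delta|\ell|}\frac{\min(1,N|u|)^2}{|u|^{1+2\alpha_0}}\,du\lesssim\delta^2(N/n)^{2\alpha_0}\to0 .$$

Let $\Pi_\sigma$ send $z$ to the law of $N^{-\alpha_0}\big((S^{-1}z)_p-(S^{-1}z)_0+V_p^\sigma\big)_{0\le p\le N}$. Step 3 gives $\|P_{\sigma'}-\nu_{\sigma'}\Pi_{\sigma'}\|_{TV}\to0$. Conditionally on the noise of $V$, replacing $V^{\sigma'}$ by $V^\sigma$ amounts to shifting $z$ by $S(V^\sigma-V^{\sigma'})$. By the last display, this costs $o(1)$ in total variation. $\square$

### 4.2 The rate $\rho_N$ and the exact constant

*Proof of the lower bound $\rho_N^2$ in Theorem 1*

Take $M=1$, $p_1=\lfloor Nt\rfloor$, $\varphi(0)=1$ and $\delta=c_0\rho_N$. Choose $n$ and $\kappa$ as follows, with the bandwidths of the table.

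- If $r\le s$, take $n=\lfloor Nh\rfloor$ and $\kappa=0$.
- If $r>s$, take $n=\lfloor Nh'\rfloor$ and $\kappa=-\log N$, so that $b=0$.

In each case $\delta(N/n)^s\le Cc_0$. When $r\le s$, we also have $\delta(N/n)^r\log N\le Cc_0$. For small $c_0$, the models (5) therefore lie in $\mathcal F^\circ$, with $R\equiv0$.

In each case, $n\delta^2\langle Q^2\rangle\le Cc_0^2$ as well. By (7) and Proposition 3, $\|P_1-P_0\|_{TV}\le Cc_0+o(1)\le1/2$ for small $c_0$. The two values of $\alpha(t)$ differ by $(1+o(1))\delta$, so Le Cam's two-point inequality gives the bound. This also completes the proof of Theorem 1(iii). $\square$

*Proof of the lower bound in Theorem 2(ii)*

Fix $0<\varepsilon<1/10$. Choose $\varphi$ with $|\varphi'|\le1$ and $\varphi(0)\ge1-\varepsilon$, so that $\int\varphi^2\le2/3$. Choose the constant $\kappa$ so that $\langle Q\rangle=0$; then $\langle Q^2\rangle=I(\alpha_0)/2$. Put
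$$h=(1-\varepsilon)(L^2I(\alpha_0))^{-1/3}N^{-1/3}\log N,\qquad n=\lfloor Nh\rfloor,\qquad\delta=(1-\varepsilon)Lh/\log N.$$
There is room for $M=N^{1/3+o(1)}$ blocks with $p_j/N\in T$. For large $N$ we have $|b'|\le L$ and $|\alpha'|\le K$, so all the models (5) lie in $\mathcal F^\circ$, with $R\equiv0$. By (7),
$$\tfrac14\|A\|_{HS}^2\le\big(\tfrac13(1-\varepsilon)^5+o(1)\big)\log N.$$

Fix $\sigma\in\{-1,1\}^M$. Let $\Lambda_j$ be the density of $\mathcal N(0,\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id}+\sigma_jA)$ on the block $\mathcal I_j$. Diagonalize $A$ and recall that $\|A\|_{op}\to0$. Under $\mathcal N(0,\mathrm{Id})$, the variable $\log\Lambda_j$ has mean $(\frac14+o(1))\|A\|_{HS}^2$ and variance $O(\log N)$. Thus $\Lambda_j\le M^{1-\varepsilon}$ with probability tending to one under that law.

Under $\nu_\sigma$, the variables $\Lambda_j$ are independent with mean one. The truncated variables $\Lambda_j\mathbf 1_{\Lambda_j\le M^{1-\varepsilon}}$ have mean $1-o(1)$ and variance at most $M^{1-\varepsilon}$. Fix $k$ and divide $\{1,\dots,M\}$ into $k$ groups of nearly equal size. The average of the $\Lambda_j$ over each group tends to $1$ in $L^1(\nu_\sigma)$. By independence, so does the product of the $k$ averages.

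Let $\mathbf j$ pick one index uniformly in each group, and let $\sigma^{\mathbf j}$ be $\sigma$ with these coordinates set to zero. The product just considered is the density of $\mathbb E_{\mathbf j}\nu_{\sigma^{\mathbf j}}$ with respect to $\nu_\sigma$. Applying $\Pi_\sigma$ and Proposition 3, we obtain
$$\|P_\sigma-\mathbb E_{\mathbf j}P_{\sigma^{\mathbf j}}\|_{TV}\to0\quad\text{uniformly in }\sigma.$$

Given an estimator $\hat\alpha$, let $\hat\sigma_j\in\{-1,1\}$ be the sign of $\hat\alpha(p_j/N)-\alpha_0$. For fixed $\mathbf j$, exactly $2^k$ vectors $\sigma$ share the same $\sigma^{\mathbf j}$, and the events $\{\hat\sigma=\sigma\}$ are disjoint. Hence
$$2^{-M}\sum_\sigma P_\sigma(\hat\sigma=\sigma)\le2^{-k}+o(1).$$
When $\hat\sigma\ne\sigma$, the uniform error is at least
$$\delta\varphi(0)\ge(1-\varepsilon)^3(L/I(\alpha_0))^{1/3}N^{-1/3}.$$
Let $N\to\infty$, then $k\to\infty$ and $\varepsilon\to0$. Finally let $\alpha_0$ tend to a minimizer of $I$. $\square$

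### 4.3 The effect of the rest

*Proof of the lower bound $N^{-2\eta}$ in Theorem 1*

Hiding a change of exponent in the rest is classical for long memory; see Giraitis, Robinson and Samarov (1997). Here we must also compensate for aliasing.

Let $\alpha_0=(\alpha_-+\alpha_+)/2$, $\delta=N^{-\eta}$ and $\alpha_1=\alpha_0+\delta$. Let $\chi_0$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\chi_1$ be smooth, even and supported in $\{1\le|u|\le10\}$, with $\sum_k\chi_1(u+2\pi k)=1$. Put $D(u)=|u|^{-1-2\alpha_0}-|u|^{-1-2\alpha_1}$ and define $y$ by
$$y(u)|u|^{-1-2\alpha_1}=\chi_0(u)D(u)+\chi_1(u)\sum_k\big((1-\chi_0)D\big)(u+2\pi k).$$
Then $y$ vanishes for $|u|>10$. For $1/N\le|u|\le10$ and $j\le2$,
$$|u^jy^{(j)}(u)|\le C\delta(1+|\log|u||)\le C(N|u|)^{-\eta}.$$

Consider two models whose parameters do not depend on time:
$$\alpha=\alpha_0,\quad b=0,\quad a(\lambda)=1-\chi_0(\lambda);$$
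$$\alpha=\alpha_1,\quad b=\delta\log N,\quad a(\lambda)=N^\delta(1-\chi_0(\lambda))\sqrt{1+y(\lambda/N)}.$$
By the bounds on $y$, both lie in $\mathcal F^\circ$ when $K$ is large enough.

At $\lambda=Nu$, their spectral densities $a^2|\lambda|^{-1-2\alpha}$ differ by $N^{-1-2\alpha_0}$ times
$$\chi_1(u)\sum_k\big((1-\chi_0)D\big)(u+2\pi k)-\big((1-\chi_0)D\big)(u).$$
The $2\pi$-periodization of this function is zero, and $(e^{ipu}-1)(e^{-iqu}-1)$ is $2\pi$-periodic. The two samples therefore have the same law. Any estimator has mean square error at least $\delta^2/4$ in one of the two models. $\square$

*Proof of the lower bound $N^{-4(1-\alpha_+)}$ in Theorem 1*

We may assume $\alpha_+>1/2$, since otherwise this term is smaller than $\rho_N^2$. Denote the point of estimation by $t_0$. Let $\varphi$ be smooth and supported in $(t_0/2,1)$, with $0\le\varphi\le1=\varphi(t_0)$. Put $\delta=c_0N^{2\alpha_+-2}$ and $x=-\delta\varphi$.

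Model 0 has $\alpha^{(0)}=\alpha_+$ and $b=0$. Model 1 has $\alpha^{(1)}=\alpha_++x$ and $b=x\log N$. Let $f_i$ and $\Sigma_i$ be their kernels and covariances when $R\equiv0$, and put $D=\Sigma_1-\Sigma_0$. We shall add rests that make the two covariances equal on $\Gamma=\{1/N,\dots,1\}$.

For functions on $\Gamma$ and on $\Gamma^2$, define
$$\|g\|_\Gamma=\max|g|+N\max|g(t+1/N)-g(t)|,$$
$$\|H\|_\pi=\inf\Big\{\sum_l\|g_l\|_\Gamma\|\tilde g_l\|_\Gamma:\ H=\sum_lg_l\otimes\tilde g_l\Big\}.$$
Both norms are submultiplicative for the pointwise product. If $H(t,t')$ is smooth and periodic in $t'$, its Fourier series shows that
$$\|H\|_\pi\le C\max_{j\le3}\sup_{t'}\|\partial_{t'}^jH(\cdot,t')\|_\Gamma. \tag{9}$$
We claim that
$$\|D(t,t')/(tt')\|_\pi\le C\delta N^{2-2\alpha_+}=Cc_0. \tag{10}$$

Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[t_0/4,1]$. Since $\chi(t)\chi(t')D=0$,
$$D=(1-\chi(t))(1-\chi(t'))D+\chi(t)D+\chi(t')D.$$

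For the first term, note that $(1-\chi(t))/t$ is smooth and that $f_1=f_0\cdot(N/|\lambda|)^x$. Moreover
$$\|f_0(\cdot,\lambda)\|_\Gamma\le C\min(|\lambda|,N)|\lambda|^{-1/2-\alpha_+},$$
$$\|(N/|\lambda|)^x-1\|_\Gamma\le w:=C\delta\,\big|\log(|\lambda|/N)\big|\max(N/|\lambda|,|\lambda|/N)^\delta.$$
So this term contributes at most
$$C\int\min(|\lambda|,N)^2|\lambda|^{-1-2\alpha_+}w(2+w)\,d\lambda\le C\delta N^{2-2\alpha_+}.$$

The other two terms are symmetric. In $\chi(t)D$, only $t\le t_0/4$ and $t'\in\operatorname{supp}\varphi$ matter. There, with $e=2\alpha_++x(t')$ and $\mathfrak c(e)=\int(1-\cos u)|u|^{-1-e}du$,
$$\Sigma_1(t,t')=N^{x(t')}\mathfrak c(e)\big(t^e+t'^e-(t'-t)^e\big).$$
The function $(t'^e-(t'-t)^e)/t$ is smooth in $(t,t',e)$. By (9), its contribution to (10) is $O(\delta\log N)$. The remaining contribution is $\chi(t)/t'$ times
$$t^{2\alpha_+-1}\big[(Nt)^{x(t')}\mathfrak c(e)-\mathfrak c(2\alpha_+)\big].$$
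For $t\ge1/N$, this function and its first three derivatives in $t'$ are $O(\delta\log N)$. Their derivatives in $t$ are bounded by $C\delta t^{2\alpha_+-2}(1+\log Nt)\le C\delta N^{2-2\alpha_+}$. Another use of (9) proves (10).

Now put
$$k(t,t')=\int_{-1}^1(e^{it\lambda}-1)(e^{-it'\lambda}-1)\,d\lambda=4\int_{-1}^1\sin\tfrac{t\lambda}2\sin\tfrac{t'\lambda}2\cos\tfrac{(t-t')\lambda}2\,d\lambda .$$
The function $k/(tt')$ is smooth and positive on $[0,1]^2$. Its inverse has bounded $\pi$-norm, so $\|D/k\|_\pi\le Cc_0$.

The matrix $D/k$ is real and symmetric. Taking real parts and polarizing, we get $D/k=H_0-H_1$. Each $H_i$ is a finite convex combination of tensors $g\otimes g$, with $g$ real and $\|g\|_\Gamma^2\le Cc_0$. Extend each such $g$ to $[0,1]$ by linear interpolation, keeping it constant on $[0,1/N]$.

In model $i$, consider the rests
$$R(t,\lambda)=\pm g(t)|\lambda|^{1/2+\alpha^{(i)}(t)}\mathbf 1_{|\lambda|\le1}.$$
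They satisfy A 2 when $c_0$ is small. Average the resulting covariances over the sign and over the convex combination defining $H_i$. The cross terms cancel, and the average is $\Sigma_i+kH_i$.

We use Lyapunov's convexity theorem in the following form (Dvoretzky, Wald and Wolfowitz (1951)). Given finitely many integrable vector functions $F_l$ on an interval and convex weights $\pi_l$, there is a measurable partition $(A_l)$ with $\sum_l\int_{A_l}F_l=\sum_l\pi_l\int F_l$. Apply this to the covariance integrands on $\Gamma^2$, as functions of $|\lambda|\in[0,1]$, and use the $l$-th rest when $|\lambda|\in A_l$. This gives one admissible rest for which model $i$ has covariance exactly $\Sigma_i+kH_i$ on $\Gamma^2$.

Since $\Sigma_0+kH_0=\Sigma_1+kH_1$, two members of $\mathcal F$ have the same sample law, while their values of $\alpha(t_0)$ differ by $\delta$. This completes the proof of Theorem 1. $\square$
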